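\documentclass[a4paper, reqno, 10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\opt}{OPT}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cost}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}[1]{\langle #1\rangle}

\title[Optimal seeding of complex contagion on block models]{Optimal seeding of complex contagion on block models:\\ a variational formula and a sharp threshold for budget awareness}
\author{Claude}
\date{Autonomous unpublished manuscript}

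\begin{document}

\begin{abstract}
We study influence maximization under $K$-complex contagion, a non-submodular problem, on stochastic block models with $n$ nodes. The threshold $K\ge2$ and the block proportions are fixed, all connection probabilities are fixed positive multiples of $d/n$, and $1\ll d\ll(n/\ln^2n)^{(K-1)/K}$. We show that a relative-entropy minimization over monotone paths gives, to first order, the size of a smallest contagious set and the optimal influence at every noncritical budget of that order. A sequential algorithm that knows the blocks and the model parameters, and plans for its final budget, comes arbitrarily close to these values. For two equal communities with connection probabilities $(1\pm\lambda)d/n$, $0\le\lambda<1$, we find a sharp threshold at $\lambda=1/(4K-3)$. Up to it, the communities save no seeds to first order, and one ranking of the nodes is asymptotically optimal for all these budgets. Above it, the communities save a positive fraction of the seeds, and every ranking, including the greedy one, is suboptimal at some budget. The saving has an essential singularity at the threshold.
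\end{abstract}

\maketitle

\section{Introduction}

Influence maximization asks for $r$ nodes of a network whose activation triggers the largest cascade. When the influence is monotone and submodular, repeatedly adding the node of largest marginal gain achieves a fraction $1-1/e$ of the optimum~\cite{KKT}. This \emph{greedy} rule never looks at $r$. It produces one ranking of the nodes, and the budget only decides where the ranking is cut. In \emph{$K$-complex contagion}~\cite{CM}, also known as bootstrap percolation, a node becomes active once $K\ge2$ of its neighbors are active. Submodularity is then lost. On general graphs, the size of a smallest \emph{contagious set}, a seed set that activates every node, is very hard to approximate~\cite{Chen}.

Zigliotto~\cite{Zig} proposed to keep the selection sequential but to let it depend on the budget. The \emph{past-aware game-theoretic centrality} of that paper scores a candidate against random completions of the current seed set to size $r$. It often beats the greedy rule in experiments on complex contagion, while guarantees outside the submodular case are left open. Two questions lie behind this proposal. Can a sequential rule that plans for its budget be optimal for complex contagion? And when is knowledge of the budget really needed? We answer the first for stochastic block models and the second for two equal communities. The rule we analyze is a new one, and we make no claim about the centrality of~\cite{Zig} itself.

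Earlier work on choosing seeds in an observed random graph has concentrated on homogeneous models. On the Erd\H os--R\'enyi graph of mean degree $d$, the critical number of random seeds has order $t\asymp n/d^{K/(K-1)}$~\cite{JLTV}. Improving on~\cite{CFKR}, Feige, Krivelevich and Reichman~\cite{FKR} showed that a smallest contagious set has size $\Theta(t/\ln d)$. Angel and Kolesnik~\cite{AK} improved the constant in the lower bound by a large-deviation analysis, and cavity predictions for random regular graphs appear in~\cite{GS}. For block models, Torrisi, Garetto and Leonardi~\cite{TGL} locate the transition for random seeds. Schoenebeck, Tao and Yu~\cite{STY} show, under mild assumptions on a hierarchical model, that a bounded number of seeds should all go to one community. In these last two works the seeds do not depend on the realized edges.

Our first result determines the optimum over \emph{all} seed sets. It covers block models with fixed block proportions whose connection probabilities are fixed positive multiples of $d/n$, with $1\ll d\ll(n/\ln^2n)^{(K-1)/K}$. The numbers of active nodes in the blocks trace a monotone path, and we assign to each path a relative-entropy cost. Every seed pays for $\ln(n/t)$ units of entropy. To first order, the optimal influence is the length of the longest affordable path, until the budget suffices to reach a state where the cascade sustains itself. Beyond that critical budget, the whole graph can be activated (Theorem~\ref{t:main}). Given the blocks and the model parameters, a sequential algorithm comes arbitrarily close to the optimum at every noncritical budget of this order. It first selects a path for its budget and then scores each candidate by the progress it makes along that path.

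Our second result concerns two equal communities, with connection probability $(1+\lambda)d/n$ inside and $(1-\lambda)d/n$ across, where $0\le\lambda<1$. The behavior changes at
\[
\lambda_c=\frac1{4K-3}.
\]
For $K=2$, this is where internal edges become $3/2$ times as likely as external ones. If $\lambda\le\lambda_c$, a smallest contagious set is asymptotically as large as in the Erd\H os--R\'enyi graph of the same mean degree, and one ranking serves all the budgets above. If $\lambda>\lambda_c$, a positive fraction of the seeds is saved, and no ranking is asymptotically optimal at all budgets, however it is computed (Theorems~\ref{t:threshold} and~\ref{t:ranking}). In this model, knowing the budget therefore helps exactly when the communities do. The saving vanishes faster than any power of $\lambda-\lambda_c$, and we determine it up to a constant factor.

The analysis of the algorithm develops an idea of~\cite{CFKR,FKR}: one seed activates a whole connected set of nodes that each lack a single active neighbor. The matching bound starts, as in~\cite{AK}, from a union bound over seed sets. With one block there is only one path, and our formula returns the constant of~\cite{AK}. With several blocks, a seed set might profit from activating one block far ahead of the others in a large jump. The main structural step, Lemma~\ref{l:static}, shows that jumps never help. The value of $\lambda_c$ comes from the sharp constant in Hardy's inequality.

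Section~\ref{s:cost} introduces the model and the cost of a path. Section~\ref{s:max} presents the algorithm and proves its optimality. Section~\ref{s:two} treats two communities, and Section~\ref{s:conclusions} lists open problems.

\subsection{Notation}

Let $G=(V,E)$ have $n$ nodes. For $S\subseteq V$, the set $\cl S$ is obtained from $S$ by repeatedly adding nodes with at least $K$ neighbors in the current set. As in~\cite{Zig}, the \emph{full influence} of $S$ is $f_K^*(S)=|\cl S|$. We write $\opt(r)=\max_{|S|=r}f_K^*(S)$.

Inequalities between vectors are meant in every coordinate, $x\vee y$ is the coordinatewise maximum, and $|x|$ is the $\ell^1$ norm. The spectral radius of a matrix is denoted by $\rho$. We set
\[
h(z)=z\ln z-z+1,\qquad D(v\|w)=\sum_i\Bigl(v_i\ln\frac{v_i}{w_i}-v_i+w_i\Bigr),
\]
so that $D(v\|w)\ge0$, with equality only if $v=w$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Implicit constants may depend on all parameters declared fixed.

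\section{The Cost of a Cascade}
\label{s:cost}

\subsection{The block model}

Fix integers $K\ge2$ and $q\ge1$, positive numbers $\alpha_1,\dots,\alpha_q$ of sum $1$, and a symmetric $q\times q$ matrix $\kappa$ whose smallest entry $\kappa_0$ is positive. The nodes are divided into blocks $V_1,\dots,V_q$ with $|V_i|/n\to\alpha_i$. A node of $V_i$ and a node of $V_j$ are adjacent with probability $\kappa_{ij}p$, independently of all other pairs, where $p=d/n$. All our results concern this model, under the assumption
\begin{equation}\label{e:range}
d\to\infty,\qquad d=o\bigl((n/\ln^2n)^{(K-1)/K}\bigr).
\end{equation}
We use the scales
\[
t=n\Bigl(\frac{(K-1)!}{d^K}\Bigr)^{1/(K-1)},\qquad L=\ln\frac nt\sim\frac K{K-1}\ln d,
\]
and we write budgets as $r_\beta=\lfloor\beta t/L\rfloor$ with $\beta>0$ fixed. From the definitions and~\eqref{e:range},
\begin{equation}\label{e:scales}
L\to\infty,\qquad t/L^2\to\infty,\qquad np(pt)^{K-1}=(K-1)!,\qquad 1/p=\Theta\bigl(te^{L/K}\bigr).
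\end{equation}
For fixed $C$, there are $e^{O(tL)}$ sets of at most $Ct$ nodes.

\subsection{Paths and their cost}

The \emph{state} of a set $A\subseteq V$ is the vector $x(A)=(|A\cap V_i|/t)_{i\le q}$. For $x\in\mathbb R_+^q$, let
\[
\varphi_i(x)=\frac{\alpha_i}K(\kappa x)_i^K,\qquad
M(x)_{ij}=\frac{\partial\varphi_i}{\partial x_j}(x)=\alpha_i(\kappa x)_i^{K-1}\kappa_{ij}.
\]
If a typical set of state $x$ is active, one more active node in $V_j$ activates $M(x)_{ij}$ nodes of $V_i$ on average. Growth in a direction $v$ is a rare event unless $M(x)v\ge v$, and the following definition measures its price.

\begin{definition}
For $0\le a\le b$, a \emph{path} from $a$ to $b$ is a nondecreasing map $\gamma:[|a|,|b|]\to\mathbb R_+^q$ with endpoints $a$ and $b$ such that $|\gamma(s)|=s$. Its \emph{cost} is
\[
\cost(\gamma)=\int_{|a|}^{|b|}D\bigl(\gamma'(s)\,\big\|\,M(\gamma(s))\gamma'(s)\bigr)\,ds.
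\]
Unless stated otherwise, paths start at $a=0$. We then call $|b|$ the \emph{length} of $\gamma$, and write $\cost_s(\gamma)$ for the cost of its restriction to $[0,s]$. Finally, we set
\begin{align*}
\Phi(\beta)&=\sup\{\ell:\text{some path of length $\ell$ has cost at most $\beta$}\},\\
\beta^*&=\inf\{\cost(\gamma):\text{$\gamma$ ends at a state $b$ with }\rho(M(b))\ge1\}.
\end{align*}
\end{definition}

Paths are $1$-Lipschitz, and $\gamma'$ is almost everywhere a probability vector. Every continuous nondecreasing curve can be reparametrized as a path. The entries of $M(x)$ are $\Theta(|x|^{K-1})$, so for probability vectors $v$ and bounded $x\ne0$,
\begin{equation}\label{e:log}
D(v\|M(x)v)=(K-1)\ln(1/|x|)+O(1).
\end{equation}
It follows that $0<\beta^*<\infty$, and that $0<\Phi(\beta)<\infty$ for $0<\beta<\beta^*$.

\begin{example}\label{x:one}
For $q=1$ and $\kappa=1$, the graph is the Erd\H os--R\'enyi graph. The only path of length $\ell$ has cost
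\[
J(\ell)=\int_0^\ell\bigl(s^{K-1}-1-(K-1)\ln s\bigr)\,ds.
\]
Hence $\Phi=J^{-1}$ and $\beta^*=J(1)=(K-1)^2/K$, the constant in the lower bound of~\cite{AK}.
\end{example}

We will use the Donsker--Varadhan formula in the following form, which follows from~\cite[Lemma~6.2.13]{DZ} by optimizing over a constant added to $\theta$. For finite measures $\mu,\nu$ on a compact interval,
\begin{equation}\label{e:dv}
\sup_{\theta\text{ continuous}}\Bigl\{\int\theta\,d\mu-\int(e^\theta-1)\,d\nu\Bigr\}=
\begin{cases}\int h(d\mu/d\nu)\,d\nu&\text{if }\mu\ll\nu,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}
The cost $\cost(\gamma)$ is the sum over $i$ of this quantity for $\mu=d\gamma_i$ and $\nu=d(\varphi_i\circ\gamma)$. It is therefore lower semicontinuous under uniform convergence of paths.

\subsection{Primed nodes}

A node outside $A$ is \emph{primed} by $A$ if it has exactly $K-1$ neighbors in $A$. Let $P_i(A)$ be the set of such nodes in $V_i$. Primed nodes are so numerous that no choice of $A$ can bias their number.

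\begin{lemma}\label{l:primed}
Fix $C>0$. W.h.p., uniformly over all $i$ and all $A$ with $|A|\le Ct$,
\[
p\,|P_i(A)|=(1+o(1))\,\alpha_i(\kappa x(A))_i^{K-1}+o(L^{1-K}).
\]
\end{lemma}
\begin{proof}
Fix $A$ and let $x=x(A)$. Since $pt\to0$, each node of $V_i\setminus A$ is primed, independently, with probability
\[
(1+o(1))\frac{(pt)^{K-1}}{(K-1)!}\Bigl((\kappa x)_i^{K-1}+O\bigl(|x|^{K-2}/t\bigr)\Bigr).
\]
As $1/t=o(1/L)$, the error term is $o(|x|^{K-1}+L^{1-K})$. By~\eqref{e:scales}, the mean of $p|P_i(A)|$ has the stated form. For fixed $\eta>0$, Chernoff's inequality shows that $|P_i(A)|$ deviates from its mean by more than $\eta(\mathbb E|P_i(A)|+L^{1-K}/p)$ with probability $\exp(-\Omega(L^{1-K}/p))$. Since $L^{1-K}/p\gg tL$, a union bound over $A$ concludes the proof.
\end{proof}

\section{Budget-Aware Influence Maximization}
\label{s:max}

\subsection{Seeding along a plan}

A \emph{plan} is a path made of finitely many segments whose directions are rational probability vectors. Any path can be approximated by plans of the same length, both uniformly and in cost. Indeed, it suffices to approximate $\gamma'$ almost everywhere by step functions and to use dominated convergence with~\eqref{e:log}.

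Given a plan $\gamma$ of length $\ell$, we define the \emph{progress} of a seed set $S$ as
\[
\sigma_\gamma(S)=\max\{s\le\ell:\gamma(s)\le x(\cl S)\}.
\]
Algorithm~\ref{a:plan} maximizes progress until $\ell t$ nodes are active, and acts greedily afterwards. Like the full-cascade greedy algorithm, it simulates one cascade per candidate at each step. The budget enters through the choice of the plan.

\begin{algorithm}
\caption{Seeding along a plan $\gamma$ of length $\ell$, with budget $r$ and $\eps\in(0,1)$.}
\label{a:plan}
\begin{algorithmic}
\State $S\gets$ any set with $\lceil t\gamma_i(\eps/L)\rceil$ nodes in each block $V_i$
\While{$|S|<r$}
  \If{$f_K^*(S)<\ell t$}
    \State $u\gets\argmax_{u\notin S}\sigma_\gamma(S\cup\{u\})$
  \Else
    \State $u\gets\argmax_{u\notin S}f_K^*(S\cup\{u\})$
  \EndIf
  \State $S\gets S\cup\{u\}$
\EndWhile
\State\Return $S$
\end{algorithmic}
\end{algorithm}

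The analysis rests on two lemmas. Both hold for all active sets at once, so the dependence between successive choices plays no role. The first says that a single seed can move the state in any prescribed direction, at the price given by the cost.

\begin{lemma}\label{l:step}
Fix $\eps\in(0,1)$, $C>0$ and a rational probability vector $v$. W.h.p., for all $A_0\subseteq A$ with $|A_0|\ge\eps t/L$ and $|A|\le Ct$, there is a node $u\notin A$ such that
\[
x(\cl{A\cup\{u\}})\ge x(A)+\frac Lt\cdot\frac{1-\eps}{D\bigl(v\|M(x(A_0))v\bigr)+\eps}\;v.
\]
\end{lemma}
\begin{proof}
Fix $A_0$ and $A$, and write $M=M(x(A_0))$ and $\Delta=D(v\|Mv)+\eps$. By~\eqref{e:log}, we have $\eps\le\Delta=O(\ln L)$. Reveal the edges that meet $A_0$, and let $B_i=P_i(A_0)\setminus A$ and $B=\bigcup_iB_i$. By Lemma~\ref{l:primed}, we may assume that
\[
p|B_i|\kappa_{ij}=(1+o(1))M_{ij}.
\]
In particular, $|B_i|=\Omega(L^{1-K}/p)$ and $|B|=o(n)$. Let $Y=\lceil tL^2\rceil$. There are $e^{O(tL)}$ pairs $(A_0,A)$, so it suffices to bound the conditional probability of failure by $2e^{-Y}$.

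Choose an integer $R$ such that $Rv$ has integer entries and $(eR)^{-q}\ge2e^{-\eps R}$, and set
\[
N=\Bigl\lfloor\frac{(1-\eps/2)L}{KR\Delta}\Bigr\rfloor,
\]
which tends to infinity. A \emph{branch} consists of a root in $B_1$ followed by $N$ disjoint generations. Each generation has $Rv_i$ nodes in $B_i$ for every $i$, and each of its nodes has a neighbor in the previous generation, the root being generation $0$.

We look for disjoint branches in $\lfloor L^{-K-1}/p\rfloor$ successive trials. A trial starts from an unused root. It reveals the edges from the current generation to the unused nodes of $B$, and selects the next generation among the neighbors found. It fails if there are too few of them. Roots and selected nodes become used. No pair is examined twice, and all trials together use $O(L^{-K}/p)=o(|B_i|)$ nodes.

Given the past, the numbers of unused neighbors of a generation of composition $Rv$ in $B_1,\dots,B_q$ are independent binomial variables with bounded means $(1+o(1))R(Mv)_i$. By Stirling's bound, they equal $Rv_1,\dots,Rv_q$ with probability
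\[
(1+o(1))\prod_i\frac{e^{-R(Mv)_i}(R(Mv)_i)^{Rv_i}}{(Rv_i)!}
\ge(1+o(1))\frac{e^{-RD(v\|Mv)}}{(eR)^q}\ge e^{-R\Delta}.
\]
Likewise, the step out of the root succeeds with probability at least $L^{-O(1)}$. The number of successful trials thus dominates a binomial variable with mean at least
\[
L^{-O(1)}p^{-1}e^{-(1-\eps/2)L/K}=L^{-O(1)}\,t\,e^{\eps L/(2K)}\gg Y.
\]
With probability at least $1-e^{-Y}$, we obtain $KY$ disjoint branches.

Split their roots into $K$ groups of size $Y$. Since $pY\to0$, each node outside $A\cup B$ has a neighbor in every group with probability at least $(\kappa_0pY/2)^K$. These events are independent and involve only unrevealed pairs. By~\eqref{e:scales}, $n(pY)^K\ge tL^{2K}\gg Y$, so such a node $u$ exists with probability at least $1-e^{-Y}$.

Every node of $B$ already has $K-1$ neighbors in $A$. Hence $u$ activates $K$ entire branches, which contain at least $KNRv_i\ge(1-\eps)Lv_i/\Delta$ nodes of each $V_i\setminus A$.
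\end{proof}

The second lemma completes the cascade.

\begin{lemma}\label{l:finish}
There is a constant $C_0$ such that, w.h.p., from any seed set of influence at least $C_0t$, the greedy rule activates the whole graph with $o(t/L)$ further seeds.
\end{lemma}
\begin{proof}
Consider a set $A$ of $\lceil C_0t\rceil$ nodes, and let $B$ be the set of nodes it primes. If $C_0$ is large, Lemma~\ref{l:primed} lets us assume $\kappa_0p|B|\ge6K$. If all components of $G[B]$ have fewer than $|B|/3$ nodes, then $B$ splits into two parts of size at least $|B|/3$ with no edge between them. Given $B$, this has probability at most
\[
2^{|B|}\exp(-2\kappa_0p|B|^2/9)\le e^{-|B|}=e^{-\Omega(1/p)}.
\]
Take a union bound over $A$, and note that one seed activates a whole component of $G[B]$. It follows that, w.h.p., the first greedy step always brings the influence to at least $2K/(\kappa_0p)$.

Now suppose that $X=\cl X$ has size $a$, with $2K/(\kappa_0p)\le a\le n-n/d^3$. At most $(K-1)(n-a)$ edges leave $X$, which is less than half the expected number. For a given $X$, Chernoff's inequality bounds the probability of this by $e^{-\kappa_0pa(n-a)/8}\le e^{-\kappa_0dk/16}$, where $k=\min\{a,n-a\}\ge n/d^3$. Each $k$ corresponds to at most $2(ed^3)^k$ sets, so w.h.p.\ no such $X$ exists.

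Therefore fewer than $n/d^3=o(t/L)$ nodes are inactive after the first greedy step, and every further step activates at least one of them.
\end{proof}

\begin{theorem}\label{t:algorithm}
Fix $\beta\ne\beta^*$ and $\delta>0$. There are a plan and a value of $\eps$, depending only on $\beta,\delta,K,\alpha,\kappa$, such that w.h.p.\ the output $S$ of Algorithm~\ref{a:plan} with budget $r_\beta$ satisfies
\[
f_K^*(S)\ge(\Phi(\beta)-\delta)t\quad\text{if }\beta<\beta^*,\qquad f_K^*(S)=n\quad\text{if }\beta>\beta^*.
\]
\end{theorem}
\begin{proof}
Fix a plan $\gamma$ of length $\ell$ and a time $s_c\in(0,\ell]$. Let
\[
c(s)=D\bigl(\gamma'(s)\,\big\|\,M(\gamma(\min\{s,s_c\}))\gamma'(s)\bigr),
\]
where $\gamma'$ is the right derivative. We claim that w.h.p., for every $s\le\ell$, the algorithm reaches influence $st$ with at most
\begin{equation}\label{e:count}
\frac tL\Bigl(\eps+\frac1{1-\eps}\int_0^s(c+2\eps)\Bigr)+O(1)
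\end{equation}
seeds.

The initial set has at most $\eps t/L+q$ nodes and progress at least $\eps/L$. Consider a later set $S$ with $f_K^*(S)<\ell t$ and progress $\sigma<\ell$. Apply Lemma~\ref{l:step} with $A=\cl S$, with $v=\gamma'(\sigma)$, and with a subset $A_0$ having $\lceil t\gamma_i(\min\{\sigma,s_c\})\rceil$ nodes in each block. Only finitely many directions $v$ occur. The lemma shows that the next seed either brings the progress to the end of the current segment or increases it by at least
\[
\frac Lt\cdot\frac{1-\eps}{c(\sigma)+\eps+o(1)}.
\]
By~\eqref{e:scales}, this amount is $o(1/L)$, hence $o(\sigma)$. Over an interval of this length within a segment, the entries of $M$ change by a factor $1+o(1)$, so $c$ changes by $o(1)$. Thus every step, except at most one per segment, increases $\int_0^\sigma(c+2\eps)$ by at least $(1-\eps)L/t$. Since $f_K^*(S)\ge\sigma t$, the claim follows.

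Let $\beta<\beta^*$, and assume without loss of generality that $\delta<\Phi(\beta)$. Take a path of cost at most $\beta$ and length greater than $\Phi(\beta)-\delta$. Along it $\rho(M)<1$, so the integrand of the cost is positive. Its initial part of length $\Phi(\beta)-\delta$ therefore costs strictly less than $\beta$, and so does some plan of that length. Apply~\eqref{e:count} with $s_c=\ell$ and $\eps$ small.

Let $\beta>\beta^*$. There is a path of cost less than $\beta$ that ends at a state $b$ with $\rho(M(b))=1$. The Perron probability vector $v$ of $M(b)$ satisfies $D(v\|M(b)v)=0$. Extend the path in direction $v$ to a length $\ell\ge C_0$, and set $s_c=|b|$. Approximating both parts gives a plan with $\int_0^\ell c<\beta$. For small $\eps$, the conclusion follows from~\eqref{e:count} and Lemma~\ref{l:finish}.
\end{proof}

\subsection{Optimality bounds}

Algorithm~\ref{a:plan} was analyzed in small steps, whereas the cascade of an arbitrary seed set may make large jumps. We describe such cascades by \emph{profiles}. Informally, $g_i(y)$ is the number of activations that occur in block $i$ when $y$ are expected, both in units of $t$.

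\begin{definition}
For $0\le a\le b$, a \emph{profile} from $a$ to $b$ is a tuple $g=(g_i)_{i\le q}$ in which $g_i$ is a nondecreasing absolutely continuous map of $[\varphi_i(a),\varphi_i(b)]$ onto $[a_i,b_i]$. We set
\[
H(g)=\sum_i\int h(g_i'),\qquad T_g(z)=\bigl(g_i(\varphi_i(z))\bigr)_{i\le q}.
\]
The profile is \emph{feasible} if there is a path $y$ from $a$ to $b$ with $y(s)\le T_g(y(s))$ for all $s$.
\end{definition}

The map $T_g$ is continuous and order-preserving, and it sends the box $[a,b]$ to itself. We will use the following observation twice. If $z\le T_g(z)$, then the iterates $T_g^k(z)$ increase, and every point $z'$ of the polygon through them satisfies $z'\le T_g(z')$. Indeed, $T_g^k(z)\le z'\le T_g^{k+1}(z)$ implies $T_g(z')\ge T_g^{k+1}(z)\ge z'$.

The next lemma removes the jumps. Its proof studies a chain of fixed points, in the spirit of the theory of order-preserving maps~\cite{DH}.

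\begin{lemma}\label{l:static}
If $g$ is a feasible profile from $a$ to $b$, then some path from $a$ to $b$ has cost at most $H(g)$.
\end{lemma}
\begin{proof}
We may assume $a\ne b$ and $H(g)<\infty$. Since $h$ is superlinear, profiles with bounded $H$ are equicontinuous. By~\eqref{e:dv}, their uniform limits are profiles and $H$ is lower semicontinuous. Feasibility passes to uniform limits because paths are $1$-Lipschitz. We may therefore assume that $g$ minimizes $H$ among the feasible profiles from $a$ to $b$. Write $T=T_g$, and let $y$ be a path witnessing feasibility.

The limit $\bar y(s)=\lim_kT^k(y(s))$ is a fixed point of $T$ and is nondecreasing in $s$. The closure $\Gamma$ of the range of $\bar y$ is thus a compact, totally ordered set of fixed points, and it contains $a$ and $b$. If the norms of its points fill $[|a|,|b|]$, then $\Gamma$ is a path $\gamma$ with $\gamma_i=g_i\circ\varphi_i\circ\gamma$. A change of variables then gives $\cost(\gamma)=H(g)$, as required.

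Otherwise $\Gamma$ has a gap: there are distinct $a'\le b'$ in $\Gamma$ such that every point of $\Gamma$ is either at most $a'$ or at least $b'$. Let $\sigma<|b|$ be the last time at which $y(\sigma)\le a'$. Then
\begin{equation}\label{e:jump}
\bar y(s)\ge b'\qquad\text{for all }s>\sigma.
\end{equation}

We first show that each $g_i$ is affine on $[\varphi_i(a'),\varphi_i(b')]$. Fix $i$ and an interval $[c_1,c_2]$ in its interior. On $[c_1,c_2]$, replace $g_i$ by $1-\eta$ times $g_i$ plus $\eta$ times its chord. This gives a profile $\tilde g$, with map $\tilde T$. Choose $s>\sigma$ with $\varphi_i(y(s))<c_1$. By~\eqref{e:jump}, there is $k$ with $\varphi_i(T^k(y(s)))>c_2$. For small $\eta>0$, the point $z=\tilde T^k(y(s))$ also satisfies $\varphi_i(z)>c_2$.

Consider the curve that follows $y$ up to time $s$, then the polygon through the $\tilde T$-iterates of $y(s)$ up to $z$, and finally $y(s')\vee z$ for $s'\ge s$. On the first and last parts, $\tilde T=T$. The observation above applies to the middle part and gives $z\le\tilde T(z)=T(z)$. On the last part, therefore,
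\[
T(y(s')\vee z)\ge T(y(s'))\vee T(z)\ge y(s')\vee z.
\]
So $\tilde g$ is feasible. By the strict convexity of $h$, we have $H(\tilde g)<H(g)$ unless $g_i$ is affine on $[c_1,c_2]$. Minimality proves the assertion.

Now let $o=(a'+b')/2$. Since $\kappa$ is positive and $K\ge2$, every $\varphi_i$ is strictly convex on the segment from $a'$ to $b'$. Hence there is a point $o'>o$ with
\[
\varphi(a')\le\varphi(o')\le\tfrac12\bigl(\varphi(a')+\varphi(b')\bigr).
\]
The points $a'$ and $b'$ are fixed and each $g_i$ is affine between them, so $g_i(\varphi_i(o'))\le o_i$. Thus $T$ maps every point of $[a,b]$ below $o'$ to a point below $o$. For $s$ slightly larger than $\sigma$ we have $y(s)\le o'$, and so $\bar y(s)\le o$. This contradicts~\eqref{e:jump}.
\end{proof}

We state the upper bound on the influence for nested seed sets, since Section~\ref{s:ranking} applies it to the prefixes of a ranking.

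\begin{theorem}\label{t:upper}
Fix $0<\beta_1<\dots<\beta_m<\beta^*$ and $\delta>0$. W.h.p., for all $S_1\subseteq\dots\subseteq S_m$ with $|S_k|\le r_{\beta_k}$, there are a path $\gamma$ and times $s_1\le\dots\le s_m$ such that
\[
\cost_{s_k}(\gamma)\le\beta_k\quad\text{and}\quad\bigl|f_K^*(S_k)/t-s_k\bigr|\le\delta\qquad\text{for all }k.
\]
\end{theorem}
\begin{proof}
\emph{Exploration.} Fix the nested sets and expose the cascade one node at a time, as in~\cite{JLTV}. Stage $k$ begins by declaring $S_k$ active. Each step \emph{explores} the unexplored active node of smallest label: it reveals the edges from this node to the inactive nodes, and activates those that now have $K$ explored neighbors. The stage ends when all active nodes are explored, at which point they form $\cl{S_k}$. The whole process is halted after $\lfloor\bar st\rfloor$ steps, where $\bar s=\Phi(\beta_m)+1$.

Let $X_j$ be the explored set after $j$ steps, and let $\xi_{j,i}$ be the number of nodes of $V_i$ activated at step $j$. Given the past, $\xi_{j,1},\dots,\xi_{j,q}$ are independent binomial variables, whose means we denote by $\pi_{j,i}$. All nodes primed by $X_{j-1}$ are inactive, except possibly for seeds. On the event of Lemma~\ref{l:primed} we thus have, uniformly,
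\begin{equation}\label{e:mean}
\pi_{j,i}=t\bigl(\varphi_i(x(X_j))-\varphi_i(x(X_{j-1}))\bigr)+o(1).
\end{equation}
For a continuous $\theta:[0,\bar s]\to\mathbb R^q$, let
\[
Z_k(\theta)=\sum_j\sum_i\Bigl(\theta_i(j/t)\,\xi_{j,i}-\bigl(e^{\theta_i(j/t)}-1\bigr)\pi_{j,i}\Bigr),
\]
where $j$ runs over the steps of the first $k$ stages. A binomial variable $\xi$ of mean $\pi$ satisfies $\mathbb Ee^{c\xi}\le\exp(\pi(e^c-1))$ for every real $c$. Hence $\mathbb Ee^{Z_k(\theta)}\le1$.

The variable $Z_k(\theta)$ does not involve $S_{k+1},\dots,S_m$. With $r=r_{\beta_k}$, the number of choices for $S_1,\dots,S_k$ is at most $(emn/r)^r=e^{(\beta_k+o(1))t}$. By Markov's inequality, w.h.p.
\begin{equation}\label{e:entropy}
Z_k(\theta)\le(\beta_k+o(1))t\qquad\text{for all $k$ and all nested sets.}
\end{equation}
A diagonal argument gives events $\mathcal E_n$, of probability tending to $1$, on which~\eqref{e:mean} holds and~\eqref{e:entropy} holds for each $\theta$ in a countable dense family containing $\theta\equiv(1,\dots,1)$.

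\emph{Passing to the limit.} Suppose that, for infinitely many $n$, some graph in $\mathcal E_n$ has nested sets that violate the conclusion. Along a subsequence, the number of steps in the first $k$ stages, divided by $t$, converges to some $s_k$. Along a further subsequence, the interpolated maps $j/t\mapsto x(X_j)$ converge uniformly to a path $y$ of length $s_m$.

Consider the measure that places mass $\xi_{j,i}/t$ at $j/t$ for each step $j$ of the first $k$ stages. Its total mass is bounded, by~\eqref{e:entropy} with $\theta\equiv(1,\dots,1)$. We may therefore assume that it converges weakly to a measure $\mu_i^k$ on $[0,s_k]$. Let $\nu_i=d(\varphi_i\circ y)$. From~\eqref{e:mean}, \eqref{e:entropy} and~\eqref{e:dv}, we get $\mu_i^k\ll\nu_i$ and
\[
\sum_i\int_0^{s_k}h\bigl(d\mu_i^k/d\nu_i\bigr)\,d\nu_i\le\beta_k.
\]
In particular these measures have no atoms, so $\mu_i^k$ is the restriction of $\mu_i^m$ to $[0,s_k]$, and $w_i(s)=\mu_i^m([0,s])$ is continuous. Every explored node is one of $o(t)$ seeds or was activated at an earlier step, so $w\ge y$.

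Since $\varphi_i\circ y$ is strictly increasing, we can define $g_i$ by $g_i(\varphi_i(y(s)))=w_i(s)$. This function is absolutely continuous, and a change of variables gives
\begin{equation}\label{e:profile}
\sum_i\int_0^{\varphi_i(y(s_k))}h(g_i')\le\beta_k\qquad\text{for all }k.
\end{equation}

\emph{The process is not halted.} For $\tau\in[0,s_m]$, let
\[
F_\tau(z)=w(\tau)+\varphi(z)-\varphi(y(\tau)).
\]
The iterates of $y(\tau)$ under $F_\tau$ increase. Let $I$ be the set of $\tau$ for which they are bounded, and let $b(\tau)$ be their limit. Clearly $0\in I$.

For $\tau\in I$, keep $g_i$ on $[0,\varphi_i(y(\tau))]$ and continue it with slope $1$ up to $\varphi_i(b(\tau))$. The result is a profile from $0$ to $b(\tau)$, with $H\le\beta_m$ because $h(1)=0$. It is feasible: follow $y$ up to time $\tau$, and then the polygon through the iterates. Lemma~\ref{l:static} and the assumption $\beta_m<\beta^*$ give
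\[
|b(\tau)|\le\Phi(\beta_m),\qquad\rho\bigl(M(b(\tau))\bigr)<1.
\]
The first bound shows that $I$ is closed, since a limit point of the $b(\tau')$ as $\tau'\to\tau$ is a fixed point of $F_\tau$ above $y(\tau)$. The second provides a vector $v>0$ with $M(b(\tau))v<v$. For small $\eta>0$, the point $z=b(\tau)+\eta v$ satisfies $F_\tau(z)<z$ and $y(\tau)<z$. These strict inequalities persist for nearby $\tau$, so $I$ is open in $[0,s_m]$. Hence $I=[0,s_m]$, and $s_m\le|b(s_m)|\le\Phi(\beta_m)<\bar s$.

For large $n$, all stages are therefore completed. It follows that $f_K^*(S_k)/t\to s_k$ and $w(s_k)=y(s_k)$. Setting $s_0=0$, we see that $g$ restricts to a feasible profile from $y(s_{k-1})$ to $y(s_k)$ for each $k$. Apply Lemma~\ref{l:static} to these profiles and concatenate the resulting paths. By~\eqref{e:profile}, we obtain a path with $\cost_{s_k}(\gamma)\le\beta_k$ for all $k$. This contradicts the choice of the nested sets.
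\end{proof}

Theorem~\ref{t:algorithm} and the case $m=1$ of Theorem~\ref{t:upper} combine into our first main result.

\begin{theorem}\label{t:main}
In the block model of Section~\ref{s:cost}, under assumption~\eqref{e:range}, w.h.p.
\[
\opt(r_\beta)=\begin{cases}(\Phi(\beta)+o(1))\,t&\text{for fixed }\beta<\beta^*,\\ n&\text{for fixed }\beta>\beta^*.\end{cases}
\]
In particular, w.h.p.\ a smallest contagious set has size $(\beta^*+o(1))\,t/L$. For fixed $\beta\ne\beta^*$ and $\delta>0$, Algorithm~\ref{a:plan} with a suitable plan and $\eps$ achieves at least $(1-\delta)\opt(r_\beta)$ w.h.p.
\end{theorem}

\section{An Application to Two Communities}
\label{s:two}

We now take $q=2$, $\alpha=(1/2,1/2)$ and
\[
\kappa=\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad0\le\lambda<1.
\]
The mean degree is asymptotic to $d$ for every $\lambda$. We set
\[
\chi=\frac{(K-1)\lambda}{1-\lambda},\qquad\lambda_c=\frac1{4K-3},
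\]
so that $\lambda\le\lambda_c$ if and only if $\chi\le1/4$.

A path of length $\ell$ has the form $\gamma_\pm(s)=(s\pm u(s))/2$, where the \emph{imbalance} $u$ is $1$-Lipschitz and $u(0)=0$. Put $m=u'$ and $z=u/s$, both of which lie in $[-1,1]$. Then $(M(\gamma)\gamma')_\pm=\frac12(s\pm\lambda u)^{K-1}(1\pm\lambda m)$, and the integrand of the cost is
\begin{equation}\label{e:lagr}
\mathcal L(s,u,m)=\Lambda(m,u/s)-(K-1)\ln s-1+\frac12\sum_\pm(s\pm\lambda u)^{K-1}(1\pm\lambda m),
\end{equation}
where
\[
\Lambda(m,z)=\sum_\pm\frac{1\pm m}2\Bigl(\ln\frac{1\pm m}{1\pm\lambda m}-(K-1)\ln(1\pm\lambda z)\Bigr).
\]
The last term of~\eqref{e:lagr} is the derivative of $|\varphi(\gamma(s))|$. With $J$ as in Example~\ref{x:one}, we obtain
\begin{equation}\label{e:split}
\cost(\gamma)=J(\ell)+Q+W,\qquad W=\int_0^\ell\Lambda(m,z)\,ds,
\end{equation}
where, writing $\eta=\lambda|z(\ell)|$,
\[
Q=\frac{\ell^K}K\Bigl(\frac{(1+\eta)^K+(1-\eta)^K}2-1\Bigr)\ge\frac{K-1}2\,\ell^K\eta^2.
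\]
The \emph{balanced path} $u\equiv0$ has $Q=W=0$, and it reaches $\rho(M)=1$ at length $1$. The question is whether an imbalance can make $W$ negative.

\subsection{When communities save seeds}

\begin{theorem}\label{t:threshold}
If $0\le\lambda\le\lambda_c$, then $\beta^*=(K-1)^2/K$ and $\Phi=J^{-1}$, as for the Erd\H os--R\'enyi graph. If $\lambda_c<\lambda<1$, then $\beta^*<(K-1)^2/K$. Moreover, as $\lambda\downarrow\lambda_c$,
\[
\frac{(K-1)^2}K-\beta^*=\Theta\bigl(e^{-\pi/\omega}\bigr),\qquad\text{where }\omega=\sqrt{\chi-1/4}.
\]
\end{theorem}
\begin{proof}
\emph{Expansion of $W$.} Throughout the proof, $j$ runs over the even integers $j\ge2$. We have
\[
\sum_\pm\frac{1\pm m}2\ln(1\pm y)=\sum_j\Bigl(\frac{my^{j-1}}{j-1}-\frac{y^j}j\Bigr).
\]
Integrating $(sz^j)'=jmz^{j-1}-(j-1)z^j$ gives
\begin{equation}\label{e:parts}
j\int_0^\ell mz^{j-1}=(j-1)\int_0^\ell z^j+\ell z(\ell)^j.
\end{equation}
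Using the series with $y=m$, $y=\lambda m$ and $y=\lambda z$, and then~\eqref{e:parts}, we find $W=\sum_jW_j$, where
\[
W_j=c_j\int_0^\ell m^j-(K-1)\lambda^{j-1}\Bigl(\frac{1-\lambda}j\int_0^\ell z^j+\frac{\ell z(\ell)^j}{j(j-1)}\Bigr)
\]
and $c_j=\int_\lambda^1(1-y)y^{j-2}\,dy$. Note that $\sum_jc_j\le1$ and $c_j\ge\lambda^{j-2}(1-\lambda)^2/2$. Therefore
\begin{equation}\label{e:Wj}
W_j\ge\frac{\lambda^{j-2}(1-\lambda)^2}2\Bigl(\int_0^\ell m^j-\frac{2\chi}j\int_0^\ell z^j-\frac{2\chi\,\ell z(\ell)^j}{(1-\lambda)j(j-1)}\Bigr),
\end{equation}
with equality for $j=2$.

\emph{Lower bounds on the cost.} Assume for now that
\begin{equation}\label{e:near}
\chi\le\frac13,\qquad\frac\chi{1-\lambda}\le\frac25.
\end{equation}
Since $\lambda_c\le1/5$, this holds for all $\lambda\le\lambda_c$ and for $\lambda$ slightly above $\lambda_c$.

By convexity, $m^j\ge ja^{j-1}mz^{j-1}-(j-1)a^jz^j$ for every $a$. Taking $a=1-1/j$ and using~\eqref{e:parts}, we get Hardy's inequality~\cite{HLP} with a boundary term:
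\begin{equation}\label{e:hardy}
\int_0^\ell m^j\ge\Bigl(1-\frac1j\Bigr)^j\int_0^\ell z^j+\Bigl(1-\frac1j\Bigr)^{j-1}\ell z(\ell)^j.
\end{equation}
Both coefficients are at least $1/4$, so~\eqref{e:Wj} and~\eqref{e:near} give $W_j\ge0$ for all $j\ge4$.

Consider a path that reaches $\rho(M)\ge1$, and truncate it to length $1$ if it is longer. We claim that the resulting path, of length $\ell\le1$, satisfies $J(\ell)+Q\ge J(1)$. This is clear if $\ell=1$. Otherwise $\rho(M(\gamma(\ell)))\ge1$. The row sums of this matrix are $(\ell(1\pm\eta))^{K-1}$, so $\ell(1+\eta)\ge1$. For $s\in[\ell,1]$, the number $y=-(K-1)\ln s$ then lies in $[0,(K-1)\eta]$, and $J'(s)=e^{-y}-1+y\le y^2/2$. Since $1-\ell\le\eta$ and $(K-1)\eta\le\chi\le1/3$,
\[
J(1)-J(\ell)\le\frac{(K-1)^2\eta^3}2\le\frac13\cdot\frac{K-1}2\,\eta^2.
\]
This is at most $Q$, because $\ell^K\ge e^{-K\eta}\ge e^{-2/3}>1/3$. The claim follows, and by~\eqref{e:split} the truncated path satisfies
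\begin{equation}\label{e:critical}
\cost(\gamma)\ge J(1)+W_2.
\end{equation}

\emph{The case $\lambda\le\lambda_c$.} For $j=2$, the coefficients in~\eqref{e:hardy} are $1/4\ge\chi$ and $1/2\ge\chi/(1-\lambda)$. Hence $W_2\ge0$. By~\eqref{e:split} and~\eqref{e:critical}, the balanced path is optimal both for $\Phi$ and for $\beta^*$.

\emph{A cheaper path for $\lambda_c<\lambda<1$.} Here we do not assume~\eqref{e:near}. Define $\omega_0$ by $1/\omega_0=1/\omega+1$, and let $s_0=e^{-\pi/\omega_0}$ and $\eps=(1-\lambda)/4$. Set $u=0$ on $[0,s_0]$ and
\begin{equation}\label{e:test}
u(s)=\frac\eps{\omega_0}\sqrt{s_0s}\,\sin(\omega_0\tau),\qquad\tau=\ln(s/s_0),\qquad s_0\le s\le1.
\end{equation}
Then $|m|\le\eps e^{-\tau/2}(1+\tau/2)\le\eps$ and $u(1)=0$. So $u$ defines a path with the same endpoint as the balanced path of length $1$. Changing variables to $\tau$, and using $\omega-\omega_0=\omega\omega_0$, we obtain
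\begin{gather*}
\int_0^1(m^2-\chi z^2)\,ds=-\frac{\pi\eps^2s_0(\omega^2-\omega_0^2)}{2\omega_0^3}\le-\pi\eps^2s_0,\\
\sum_{j\ge4}W_j\le\int_0^1m^4\,ds\le\eps^4s_0\int_0^\infty e^{-\tau}(1+\tau/2)^4\,d\tau\le11\eps^4s_0.
\end{gather*}
Consequently,
\begin{equation}\label{e:saving}
W\le-\frac\pi2(1-\lambda)^2\eps^2s_0+11\eps^4s_0\le-e_\lambda,\qquad e_\lambda=\frac{(1-\lambda)^4}{20}\,e^{-\pi-\pi/\omega},
\end{equation}
and $\beta^*\le J(1)-e_\lambda$.

\emph{The matching bound near $\lambda_c$.} Let $\lambda>\lambda_c$ satisfy~\eqref{e:near}, and consider a path of length $\ell\le1$. The function $a(s)=\frac12+\omega\tan(\omega\ln(s_1/s))$ solves $sa'=a-a^2-\chi$, and therefore
\[
m^2-\chi z^2=(m-az)^2+(asz^2)'.
\]
On the principal branch of the tangent, choose $s_1$ so that $a(\ell)=2/5$, and then $s_2<\ell$ so that $a(s_2)=3/5$. We have
\[
\omega\ln(\ell/s_2)=2\arctan\frac1{10\omega}\ge\pi-20\omega,
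\]
so $s_2\le e^{20-\pi/\omega}$. Integrating the identity over $[s_2,\ell]$, and using $|z|\le1$ on $(0,s_2]$, we get
\[
\int_0^\ell(m^2-\chi z^2)\,ds\ge\frac25\,\ell z(\ell)^2-\Bigl(\chi+\frac35\Bigr)s_2.
\]
By~\eqref{e:Wj} and~\eqref{e:near}, $W_2\ge-s_2$. Now~\eqref{e:critical} gives $\beta^*\ge J(1)-e^{20-\pi/\omega}$.
\end{proof}

The scale $e^{-\pi/\omega}$ is familiar from the inverse-square potential just beyond its critical coupling~\cite{KLSS}. Here it is the stage of the cascade at which the path~\eqref{e:test} starts to favor one community.

\begin{remark}\label{r:general}
One direction of Theorem~\ref{t:threshold} extends to every block model with equal expected degrees, normalized by $\kappa\alpha=(1,\dots,1)$. The path $\gamma(s)=s\alpha$ has cost $J$, so $\beta^*\le(K-1)^2/K$. Suppose that the matrix $(\kappa_{ij}\alpha_j)$ has an eigenvalue $\lambda\in(\lambda_c,1)$. Take an eigenvector $\psi$ with $\sum_i\alpha_i\psi_i^2=1$, and note that $\sum_i\alpha_i\psi_i=0$ by the symmetry of $\kappa$. With $u$ as in~\eqref{e:test} and $\eps\to0$, Taylor expansion shows that the path $\gamma_i(s)=\alpha_i(s+\psi_iu(s))$ has cost $J(1)+W_2+O(\eps^3)$. Hence $\beta^*<(K-1)^2/K$.
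\end{remark}

\subsection{When the budget must be known}
\label{s:ranking}

A \emph{ranking} is an ordering of the nodes, which may depend on the whole graph. At budget $r$, it selects its first $r$ nodes. Every static centrality measure produces a ranking. So does the greedy algorithm, as long as its tie-breaking ignores $r$.

\begin{theorem}\label{t:ranking}
Consider the two-community model under assumption~\eqref{e:range}.
\begin{enumerate}
\item[(a)] If $0\le\lambda\le\lambda_c$, there is a ranking that, for every fixed $\beta\ne\beta^*$, has influence $(1-o(1))\opt(r_\beta)$ at budget $r_\beta$ w.h.p.
\item[(b)] If $\lambda_c<\lambda<1$, there are $\delta>0$ and a finite set $\mathcal B\subset(0,\beta^*)$ such that, w.h.p., every ranking has influence at most $(1-\delta)\opt(r_\beta)$ at budget $r_\beta$ for some $\beta\in\mathcal B$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), run Algorithm~\ref{a:plan} with $r=n$ and the balanced plan of length $\max\{1,C_0\}$, and rank the nodes in order of selection. With $s_c=1$, we have $\int_0^sc=J(\min\{s,1\})$ in~\eqref{e:count}. Let $\eps$ tend to $0$ sufficiently slowly with $n$. The statement then follows from Lemma~\ref{l:finish} and Theorems~\ref{t:main} and~\ref{t:threshold}.

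Suppose that (b) fails. We first construct a path whose initial parts are all optimal. Enumerate the rationals of $(0,\beta^*)$ as $\beta_1,\beta_2,\dots$. For each $N$, with probability not tending to $0$, some ranking is within a factor $1-1/N$ of the optimum at all of $\beta_1,\dots,\beta_N$. By Theorems~\ref{t:upper} and~\ref{t:main}, there is then a path $\gamma^N$ that, for every $k\le N$, reaches length at least $(1-1/N)\Phi(\beta_k)-1/N$ at cost at most $\beta_k$.

Fix $0<\ell<\Phi(\beta_1)$, and let $\gamma$ be a subsequential uniform limit of the $\gamma^N$ on $[0,\ell]$. By lower semicontinuity, $\cost_s(\gamma)\le\beta_k$ whenever $s\le\ell$ and $s<\Phi(\beta_k)$. This implies that
\begin{equation}\label{e:prefix}
\cost_s(\gamma)\text{ is the least cost of a path of length $s$, for every }s\le\ell.
\end{equation}
Indeed, given a cheaper path of length $s$, pick $\beta_k$ strictly between the two costs. Extending the cheaper path slightly shows that $s<\Phi(\beta_k)$, which is a contradiction.

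Let $u,m,z$ describe $\gamma$. Compare its restriction to $[0,s+\zeta]$ with its restriction to $[0,s]$ followed by an arbitrary segment of length $\zeta$, and let $\zeta\to0$. By~\eqref{e:prefix}, the value $m(s)$ minimizes $\mathcal L(s,u(s),\cdot)$ on $[-1,1]$ for almost every $s$. From~\eqref{e:lagr}, we have $\partial_m\mathcal L=\artanh m+O(1)$ uniformly. Hence $m$ stays in a compact subset of $(-1,1)$, and $\partial_m\mathcal L=0$ almost everywhere along $\gamma$.

Small smooth perturbations of $u$ with compact support in $(0,\ell)$ therefore still define paths. By~\eqref{e:prefix}, the first variation of the cost vanishes. Since $\partial_m\mathcal L=0$, this means that almost everywhere
\[
0=\partial_u\mathcal L=-\frac{(K-1)\lambda\,(m-\lambda z)}{s\,(1-\lambda^2z^2)}+O(1).
\]
Thus $m=\lambda z+O(s)$. Now $z(s)$ is the average of $m$ over $[0,s]$, so the essential supremum $\bar m(s)$ of $|m|$ on $[0,s]$ satisfies $\bar m(s)\le\lambda\bar m(s)+O(s)$. It follows that $m$ and $z$ are $O(s)$, and~\eqref{e:split} gives
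\[
\cost_s(\gamma)\ge J(s)-O(s^3).
\]
On the other hand, shrinking a path by a factor $s$ multiplies $W$ by $s$. By~\eqref{e:saving}, the shrunken version of~\eqref{e:test} has length $s$ and cost at most $J(s)-e_\lambda s$. For small $s$, this contradicts~\eqref{e:prefix}.
\end{proof}

For $\lambda>\lambda_c$, Algorithm~\ref{a:plan} thus beats the full-cascade greedy algorithm by a constant factor at one of finitely many budgets. No additional computation can close this gap unless the selection depends on the budget.

\section{Conclusions and Future Work}
\label{s:conclusions}

On block models with positive connection matrix and degrees in the range~\eqref{e:range}, optimal seeding of a complex contagion reduces to finding a cheapest monotone path. A sequential rule that follows such a path is nearly optimal, although the objective is not submodular. For two equal communities with $\lambda\ge0$, a single path serves all budgets if and only if $\lambda\le1/(4K-3)$. The same condition decides whether the communities leave the size of a smallest contagious set unchanged to first order.

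Some questions are not settled by our arguments. For three or more equal communities, Remark~\ref{r:general} gives only a sufficient condition for a saving, and we do not know when it is necessary. We have not determined how large the loss of the best ranking can be. Our algorithm uses the block labels, and it would be useful to remove this requirement. Finally, the centrality of~\cite{Zig} averages over uniformly random completions, whereas Algorithm~\ref{a:plan} aims at a planned one. It is natural to ask whether a semivalue with block-dependent weights can reproduce the optimal path.

\end{document}
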